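# Two Steps Suffice: Identifying Latent Contextual POMDPs from $(s,a,s',a')$

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who reacts to a hidden, evolving context leaves demonstrations in which actions and transitions are confounded. Feng et al. (2026) asked how short a block of demonstrations can identify such a context, and gave a condition on blocks of four steps. We show that two steps suffice. Under nonparametric conditions, the law of $(s,a,s',a')$ determines the context process, the expert's policy and the controlled dynamics, up to one state-independent relabeling. The context may be continuous and of unknown dimension. The proof recovers the context as the part of the system that the expert's exploration noise cannot influence. Our condition on the dynamics holds for generic smooth transition kernels, and for the same kernels $(s,a,s')$ is insufficient. The condition also covers additive wind with Gaussian noise, where the four-step spectral condition fails. For $k$ contexts and a finite set of at least $k+2$ states, two steps generically identify the model if and only if there are more than $k$ actions.

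## 1 Introduction

Wind, payload and a user's current goal affect both what an expert does and what happens next, yet they are seldom logged. A planner trained on such logs must separate the effect of an action from the effect of the context that prompted it. Feng et al. (2026) model the context as a hidden Markov chain and ask for the smallest set of observations that identifies it. They propose four consecutive state–action pairs, one of them in the future, and design a diffusion planner around this window.

The number four comes from the argument of Hu and Shum (2012), which treats each state–action pair as one measurement. That argument leaves three features of the decision model unused. The action is drawn after the state, the same policy acts at consecutive steps, and the context evolves independently of the agent.

These features halve the window. The second action reveals which statistics of a state–action pair are pure exploration noise. The same statistics of the first pair then act as randomized perturbations, which move the next state and leave the next context alone. This singles out the unbiased estimators of functions of the context. The first state finally shows how to multiply those functions, which determines the context itself.

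**Contributions.**

1. We identify the whole model from the law of $(s,a,s',a')$ on arbitrary standard Borel spaces (Theorem 1). Online posteriors and the values of new policies follow (Corollary 1).
2. We show that two steps are sufficient and necessary for generic smooth dynamics (Theorem 2). We also verify the assumptions in wind models that violate the four-step condition (Proposition 2).
3. For finite models we find the exact number of actions needed, without imposing our identifying conditions on competing models (Theorem 3).

## 2 Background and Related Work

*I. Short panels.* Hu and Shum (2012), building on Hu and Schennach (2008), use four periods for stationary models. Their spectral decomposition is performed at each observed state, and a monotonicity assumption aligns the labels. Higgins and Jochmans (2022) treat finitely many latent states with four observations. Both allow feedback from observations to the latent state. For permanent finite types, Kasahara and Shimotsu (2009) use three periods when transitions do not depend on the type, and Higgins and Jochmans (2023) use three effective observations. Balsells-Rodas et al. (2026) treat finitely many regimes with analytic Gaussian transitions.

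*II. The closest results.* Gupta et al. (2016) recover finite mixtures of Markov chains from three consecutive states; see also Spaeh and Tsourakakis (2023). They align low-rank factorizations through a linear system and then diagonalize. This is the finite, static ancestor of our Lemma 2. Bonhomme et al. (2019) identify a worker–firm model from two periods when types are permanent and mobility does not depend on the first wage given the type and firm class. They use four periods to allow that dependence. Two observations also identify finite hidden Markov models with translation emissions (Gassiat and Rousseau, 2016). We know of no earlier nonparametric two-step result in which the context evolves and both context and action affect the next state.

*III. Borrowed ideas.* Our residuals are the moment functions of functional differencing (Bonhomme, 2012), here for an unknown policy. Our estimators are bridge functions in the sense of Miao et al. (2018). The multiplication step is a form of the three-view argument (Kruskal, 1977; Allman et al., 2009). Efroni et al. (2022) use actions to separate controllable from exogenous variables when both can be decoded from observations.

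## 3 Latent Identification from Two Steps

### 3.1 The Latent Contextual POMDP

Let $\mathcal S,\mathcal A,\mathcal C$ be standard Borel spaces. A *model* $M=(\mathcal C,\mu,\pi,P,T)$ draws, in order,

$$
(S,C)\sim\mu,\quad A\sim\pi(\cdot|S,C),\quad C'\sim P(\cdot|C),\quad S'\sim T(\cdot|S,A,C'),\quad A'\sim\pi(\cdot|S',C').
$$

These are two steps of the process of Feng et al. (2026). We observe the joint law of $X=(S,A)$ and $X'=(S',A')$. Write $\sigma,\nu,\nu',\mu'$ for the laws of $S$, $C$, $C'$ and $(S',C')$.

Stationarity is not assumed. A shuffled replay buffer is therefore also a model of this form, with $\mu$ averaged over time.

**Definition 1 (Equivalence).** Models $M$ and $\tilde M$ are *equivalent* if there is a Borel map $h:\tilde{\mathcal C}\to\mathcal C$, injective on a Borel set that contains $\tilde C$ and $\tilde C'$ almost surely, such that $(X,X',h(\tilde C),h(\tilde C'))$ under $\tilde M$ has the law of $(X,X',C,C')$ under $M$.

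All test functions below are bounded and Borel. Equalities between them hold almost everywhere. Put $\pi g(s,c)=\int g(s,a)\,\pi(da|s,c)$.

**Definition 2 (Residuals and estimators).** A function $\rho(s,a)$ is a *residual* if $\pi\rho=0$. A function $g(s,a)$ is an *estimator* if $\pi g(s,c)=f_g(c)$ for some $f_g$, which is then called *estimable*. The spaces of residuals and estimators are $\mathcal N$ and $\mathcal G$.

Neither space is known to the learner in advance.

### 3.2 Identifiability from Two State–Action Pairs

**Assumption 1 (Overlap).** Both $\mu$ and $\mu'$ have the same null sets as $\sigma\otimes\nu$, and $\sigma$ is not a point mass.

**Assumption 2 (Exploration moves the state).** If $E[\rho(X)u(S',C')]=0$ for every residual $\rho$, then $u(s,c)$ is a function of $c$ alone.

*Justification.* Every function of $C'$ is uncorrelated with every residual, because actions do not affect the context. The assumption says that nothing else has this property. It is a one-step controllability condition, and Section 4 shows that it is generic.

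**Assumption 3 (Persistence and estimability).** (i) If $E[f(C)|C']=0$, then $f=0$. (ii) The estimable functions are dense in $L^1(\nu')$.

**Assumption 4 (Relevance).** There are functions $\phi_1,\phi_2,\dots:\mathcal S\to[-1,1]$ such that, with $\beta_j(c)=E[\phi_j(S)|C=c]$, the map $\beta=(\beta_j)_j$ is injective on a Borel set of full measure and every monomial in the $\beta_j$ is estimable.

*Justification.* On finite spaces, Assumptions 3 and 4 say three things: $P$ is invertible, the laws $\pi(\cdot|s,c)$ are linearly independent at each $s$, and different contexts have different state distributions. On general spaces, estimability replaces linear independence. Assumption 4 implies Assumption 3(ii), since polynomials in $\beta$ are dense in $L^1(\nu')$. Static contexts, with $C'=C$, satisfy Assumption 3(i).

**Theorem 1 (Two steps identify the model).** *Let $M$ satisfy Assumptions 1–4. Let $\tilde M$ satisfy Assumptions 1–3, on any context space. If the two models give the same law to $(S,A,S',A')$, they are equivalent.*

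The proof, in Appendix B.2, is constructive. Since $h$ does not depend on the state or action, the recovered context keeps its meaning when the policy changes.

**Corollary 1 (Filtering and planning).** *Under the hypotheses of Theorem 1, relabel $\tilde M$ by $h$ and run both models from their initial laws.*

*(a) Under any history-dependent policy whose action law is absolutely continuous with respect to $\pi(\cdot|s_t,c_t)$, the models give the same law to $(s_t,a_t,c_t)_{t\ge0}$. In particular, they have the same online posterior $p(c_t|s_{0:t},a_{0:t})$.*

*(b) Suppose a reward $R$ is drawn from a kernel given $(S,A,C)$, independently of the later draws. If the models agree on the law of $(S,A,R,S',A')$, their reward kernels agree. So do the values of the policies in (a), whenever defined.*

A future frame can sharpen a posterior, but it is not needed to identify one.

Two substitutions widen the scope of the theorem. If rewards are logged at both steps, one may replace $A$ by $(A,R)$, so that rewards also serve to estimate the context. For an action-free sequence $Y_0,Y_1,Y_2$, one may take $S=Y_0$, $A=S'=Y_1$ and $A'=Y_2$. Theorem 1 then gives conditions under which three frames identify a Markov-switching model.

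## 4 Generic Sufficiency and Minimality

### 4.1 Smooth Dynamics

Let $\mathcal S,\mathcal A,\mathcal C$ be compact smooth manifolds, with finite sets allowed for $\mathcal A$ and $\mathcal C$. Call $(\mu,\pi,P)$ *regular* if:

- $\mu$ has the same null sets as $\sigma\otimes\nu$, $\sigma$ is atomless with full support, and $\nu$ is not a point mass;
- Assumptions 3 and 4 hold (they do not involve $T$);
- $C'$ given $X=x$ has a smooth positive density $q(c'|x)$ with respect to $\nu$;
- some residual is not almost surely zero.

Without the last condition, Assumption 2 fails for every $T$.

Let $\mathfrak T$ be the space of smooth positive transition densities $t(s'|x,c')$ with respect to $\sigma$, in the $\mathrm C^\infty$ topology. Let $\mathfrak T_{\rm st}$ be its stationary part, where $\mu'=\mu$.

**Theorem 2 (The minimal window is generically two steps).** *Fix a regular $(\mu,\pi,P)$. For all $t$ in a dense $G_\delta$ subset of $\mathfrak T$:*

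*(a) the model satisfies Assumptions 1–4, so Theorem 1 applies;*

*(b) a continuum of pairwise inequivalent models satisfying Assumptions 1–4 share its law of $(S,A,S')$.*

*The same holds within $\mathfrak T_{\rm st}$ when that set is nonempty.*

There is no restriction on the dimension of the state, and every coordinate of the action may affect the transition. The next result supplies regular triples with continuous contexts.

**Proposition 1.** *Let $\mathcal S$ and $\mathcal C$ be tori of positive dimension. Let $\mu$ and $P$ have smooth positive densities, with $c\mapsto\mu(\cdot|c)$ injective and Assumption 3(i) satisfied. Let $A=(A_1,A_2)$, where:*

- *$A_1=\kappa(S,C)+\xi$, with $\kappa$ smooth, each $\kappa(s,\cdot)$ a diffeomorphism of $\mathcal C$, and $\xi$ independent noise with i.i.d. wrapped Laplace coordinates;*
- *$A_2$ lies in a torus of positive dimension or in $\{0,1\}$, and has a smooth positive density given $(S,C,A_1)$.*

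*Then $(\mu,\pi,P)$ is regular.*

### 4.2 Locomotion in Wind

On Euclidean spaces, consider

$$
A=\kappa(S)+LC+\xi,\qquad C'=\Lambda C+\eta,\qquad S'=\Phi(S,BA,C')+\epsilon .
$$

Here $(S,C)$ is nondegenerate Gaussian, $\kappa$ is Borel and $\Phi$ is continuous. The noises are centered Gaussians, independent of each other and of $(S,C)$, with $\xi\sim N(0,I)$ and $\epsilon\sim N(0,\Sigma)$, $\Sigma\succ0$. Let $\Gamma$ be the orthogonal projection onto $(\operatorname{ran}L)^\perp$.

**Proposition 2.** *Suppose $L$ and $\operatorname{Cov}(S,C)$ have full column rank, $\Lambda$ is invertible, and $B\Gamma$ has full row rank. Suppose also that, for each $c$, the only bounded continuous functions $v$ with $v(\Phi(s,y,c))$ independent of $y$ for all $s$ are constants. Then Assumptions 1–4 hold.*

Two examples satisfy the condition on $\Phi$:

- a fully actuated body, $\Phi=\Phi_0(s)+y+w(c)$;
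- a single scalar brake in any dimension, $\Phi=\Phi_0(s)/(1+e^y)+w(c)$ with $\Phi_0$ onto (let $y\to\infty$).

Both have the additive-wind form $\Phi=\Phi_1(s,y)+w(c)$. Assumption 3 of Feng et al. (2026) requires a cross-ratio of transition densities to distinguish contexts. For additive wind that ratio is

$$
\frac{p(x'|x,c')\,p(\bar x'|\bar x,c')}{p(\bar x'|x,c')\,p(x'|\bar x,c')}
=\exp\!\Big\{(s'-\bar s')^\top\Sigma^{-1}\big(\Phi_1(s,Ba)-\Phi_1(\bar s,B\bar a)\big)\Big\},
$$

which does not depend on $c'$. The four-step condition thus fails at every point. Theorem 1 still identifies these models, without requiring competitors to be Gaussian or additive.

### 4.3 Finite Models

Suppose there are $n$ states, $m$ actions and $k\ge2$ contexts.

**Theorem 3 (Sharp action threshold).**

*(a) Let $m\ge k+1$ and $n\ge k+2$. Fix positive $\mu$ and $\pi$ and an invertible $P$. Suppose the laws $\mu(\cdot|c)$ are distinct and the laws $\pi(\cdot|s,c)$ are linearly independent at each $s$. Then for Lebesgue-almost every $T$, the law of $(S,A,S',A')$ determines the model up to a permutation, among all models with at most $k$ contexts and a positive initial law. If $\nu P=\nu$, this also holds for almost every $T$ that leaves $\mu$ invariant.*

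*(b) If $m\le k$, almost every model shares its law of $(S,A,S',A')$ with a manifold of models of dimension at least $k(k-1)$.*

For $m=k$ and $n\ge2$, almost every model satisfies Assumptions 1, 3 and 4. Part (b) therefore shows that Assumption 2 cannot be deleted from Theorem 1. The second action, exogeneity and relevance cannot be deleted either.

**Proposition 3.** *Take a finite model with $n,k\ge2$, positive entries, invertible $P$, and linearly independent policies at each state.*

*(a) The law of $(S,A,S')$ does not determine the causal kernel $\Pr(S'\mid s,\mathrm{do}(a))$.*

*(b) If competitors may let $C'$ depend on $(S,A)$, a continuum of inequivalent ones reproduce the law of $(S,A,S',A')$.*

*(c) If two contexts have the same state distribution, such a continuum exists without feedback.*

## 5 Conclusions

For an exogenous context and an expert who reveals it while also exploring, the minimal identifying window is generically two state–action pairs. Their law determines the causal model needed for filtering and planning, so even a buffer of disconnected SARSA tuples contains that model.

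## Appendix A. Discussions

**Q1. Do latent models not need three views?** The tuple contains three, but they must first be found. The variables $S$, $A$ and $X'$ are dependent given $C$. For estimators $g$ and $g'$, however,

$$
E[\phi(S)g(X)g'(X')\mid C]=E[\phi(S)|C]\;f_g(C)\;E[f_{g'}(C')|C].
$$

Lemma 2 recovers the estimators from the data.

**Q2. What is not claimed?** All results concern population laws, and we give no rates. Our assumptions are not implied by those of the four-step results. Estimability is an exact range condition, and outside Theorem 3 competitors must satisfy Assumptions 1–3. Assumption 2 fails if a nonconstant feature of $S'$ is determined by $S$, as with an explicit Euler position update. We do not settle the minimal window for such systems.

## Appendix B. Theory

### B.1 Standard Facts

**(F1)** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, §15).

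**(F2)** If $Z$ takes values in $[-1,1]^{\mathbb N}$, the numbers $E[\psi(W)Z^\alpha]$, over bounded $\psi$ and monomials $Z^\alpha$, determine the law of $(W,Z)$. This follows from the Stone–Weierstrass theorem.

**(F3)** Convolution with a Gaussian measure is injective on bounded functions, because its Fourier transform is smooth and never zero.

**(F4)** Semialgebraic maps do not increase dimension. If all fibers have dimension at most $d$, the domain has dimension at most $d$ plus that of the image. A semialgebraic subset of $\mathbb R^N$ of dimension below $N$ is null (Bochnak et al., 1998, §§2.8, 9.3).

### B.2 Proof of Theorem 1

**Lemma 1.** *Under Assumptions 1 and 2, $E[u(S',C')\mid X,S']=0$ implies $u=0$.*

*Proof.* Choose $B\subset\mathcal S$ with $0<\sigma(B)<1$. The hypothesis gives $E[\rho(X)1_B(S')u(S',C')]=0$ for every residual. By Assumption 2, $1_Bu$ is a function of $c$ alone. It vanishes on $B^c\times\mathcal C$, so it vanishes almost everywhere by Assumption 1 and Fubini's theorem. The same argument applies to $1_{B^c}u$. ∎

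**Lemma 2 (Three observable tests).** *Under Assumptions 1–3:*

*(a) $\rho\in\mathcal N$ if and only if $E[\rho(X')\mid X,S']=0$.*

*(b) $g\in\mathcal G$ if and only if $E[\rho(X)g(X')]=0$ for all $\rho\in\mathcal N$.*

*(c) Let $g,g^+\in\mathcal G$ and $\beta_\phi(c)=E[\phi(S)|C=c]$. Then $f_{g^+}=\beta_\phi f_g$ if and only if*

$$
E\big[\big(g^+(X)-\phi(S)g(X)\big)\,g'(X')\big]=0\qquad\text{for all }g'\in\mathcal G.
$$

*Proof.* For every $g$,

$$
E[g(X')\mid X,C,C',S']=\pi g(S',C').\tag{1}
$$

By Assumption 1, an identity holds $\mu$-almost everywhere exactly when it holds $\mu'$-almost everywhere. Part (a) now follows from (1) and Lemma 1 applied to $\pi\rho$.

Since $C'$ is independent of $X$ given $C$, (1) gives, for $g\in\mathcal G$,

$$
E[\psi(X)g(X')]=E\big[E[\psi(X)|C]\,f_g(C')\big].\tag{2}
$$

This vanishes when $\psi$ is a residual. Conversely, if $g$ passes the test in (b), then (1) and Assumption 2 show that $\pi g$ depends only on $c$.

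For (c), put $\delta=f_{g^+}-\beta_\phi f_g$. Conditioning first on $(S,C)$ gives $E[g^+(X)-\phi(S)g(X)|C]=\delta(C)$. By (2), the test says that $E[\delta(C)f(C')]=0$ for all estimable $f$. By Assumption 3(ii) this means $E[\delta(C)|C']=0$. By Assumption 3(i) it means $\delta=0$. ∎

We now prove the theorem. Tildes mark the objects of $\tilde M$.

**Step 1: the models have the same estimators.** Both models satisfy Lemma 2 and have the same observed law. Part (a) gives $\mathcal N=\tilde{\mathcal N}$, and part (b) then gives $\mathcal G=\tilde{\mathcal G}$.

**Step 2: they estimate the same monomials.** Take the $\phi_j$ of Assumption 4 and put $\tilde\beta_j(\tilde c)=\tilde E[\phi_j(S)|\tilde C=\tilde c]$. For each finitely supported multi-index $\alpha$, choose $g_\alpha\in\mathcal G$ with $f_{g_\alpha}=\beta^\alpha$, taking $g_0=1$.

The triple $(g_\alpha,g_{\alpha+e_j},\phi_j)$ passes test (c) in $M$, hence also in $\tilde M$. Thus $\tilde f_{g_{\alpha+e_j}}=\tilde\beta_j\tilde f_{g_\alpha}$. By induction, $\tilde f_{g_\alpha}=\tilde\beta^\alpha$ for all $\alpha$.

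**Step 3: the relabeling.** The definition of an estimator, (2) and (1) give, respectively,

$$
\begin{aligned}
E[\phi(S)\beta^\alpha(C)]&=E[\phi(S)g_\alpha(X)],\\
E[\beta^\alpha(C)\beta^\gamma(C')]&=E[g_\alpha(X)g_\gamma(X')],\\
E[\psi(X,S')\beta^\alpha(C')]&=E[\psi(X,S')g_\alpha(X')].
\end{aligned}
$$

By Step 2 the same identities hold in $\tilde M$ with $\tilde\beta$ in place of $\beta$. Their right sides are observed. By (F2), the laws of

$$
(S,\beta(C)),\qquad(\beta(C),\beta(C')),\qquad(X,S',\beta(C'))
$$

equal their counterparts in $\tilde M$.

Let $\beta$ be injective on the Borel set $\mathcal C_0$ of full measure. By (F1), $\beta(\mathcal C_0)$ is Borel, and it contains $\tilde\beta(\tilde C)$ and $\tilde\beta(\tilde C')$ almost surely. Define $h=(\beta|_{\mathcal C_0})^{-1}\circ\tilde\beta$ where possible, and as a constant elsewhere. Then

$$
(S,h(\tilde C))\overset d=(S,C),\qquad
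(h(\tilde C),h(\tilde C'))\overset d=(C,C'),\qquad
(X,S',h(\tilde C'))\overset d=(X,S',C').\tag{3}
$$

**Step 4: the policy.** For any $g$ and $\psi$, (1) and (3) give

$$
\tilde E[\psi(X,S')\,\tilde\pi g(S',\tilde C')]=E[\psi(X,S')g(X')]=\tilde E[\psi(X,S')\,\pi g(S',h(\tilde C'))].
$$

Lemma 1 for $\tilde M$ yields

$$
\tilde\pi g(s,\tilde c)=\pi g(s,h(\tilde c)).\tag{4}
$$

A countable determining family of functions $g(a)$ then gives $\tilde\pi(\cdot|s,\tilde c)=\pi(\cdot|s,h(\tilde c))$ almost everywhere.

**Step 5: injectivity.** By (3) and (4), every estimable function of $\tilde M$ has the form $f_g\circ h$. These functions are dense in $L^1(\tilde\nu')$, and the functions of $h$ form a closed subspace. So each indicator in a countable separating family of Borel subsets of $\tilde{\mathcal C}$ is almost everywhere a function of $h$. Outside the union of the exceptional null sets, $h$ is injective.

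Relabel $\tilde M$ by $h$. The three identities in (3) show that the initial laws, context kernels and transition kernels agree almost everywhere. Step 4 does the same for the policies. The models are therefore equivalent. ∎

### B.3 Proof of Corollary 1

(a) Suppose the law of $(s_t,c_t)$ is absolutely continuous with respect to $\mu$. Then the law of $(s_t,c_t,a_t,c_{t+1})$ is absolutely continuous with respect to that of $(S,C,A,C')$. The kernels of the two models thus agree almost surely at this step. The law of $(s_{t+1},c_{t+1})$ is absolutely continuous with respect to $\mu'$, hence to $\mu$. Induction proves the claim.

(b) Fix $\psi$ and put $\delta(c)=E[\psi(X,R)|C=c]-\tilde E[\psi(X,R)|C=c]$. Identity (2) holds with $\psi(X,R)$ in place of $\psi(X)$. Hence $E[\delta(C)f(C')]=0$ for all estimable $f$, and Assumption 3 gives $\delta=0$. The laws of $(X,R,C)$ therefore agree. ∎

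### B.4 Proof of Theorem 2

Parametrize $t$ by $\Delta(x,s',c')=q(c'|x)\,(t(s'|x,c')-1)$. This identifies $\mathfrak T$ with the open subset $\{\Delta>-q\}$ of the Fréchet space of smooth functions with $\int\Delta\,\sigma(ds')=0$.

Given $X=x$, the pair $(S',C')$ has density $q+\Delta>0$ with respect to $\sigma\otimes\nu$. So Assumption 1 holds. The law $\mu'$ depends on $\Delta$ only through $\bar\Delta=E\Delta(X,\cdot,\cdot)$, and stationarity is a closed affine constraint. Both $\mathfrak T$ and $\mathfrak T_{\rm st}$ are therefore Baire spaces. Every perturbation below preserves $\bar\Delta$, so one proof covers both.

Take a nonzero residual $\rho_0$. Since $\sigma$ is atomless, we can remove a small open ball from $\mathcal S$ and obtain a closed set $B$ with $1_B\rho_0\ne0$. The space

$$
\mathcal N_B=\{\phi(s)1_B(s)\rho_0(s,a):\phi\text{ bounded}\}
$$

consists of residuals. It is infinite-dimensional in $L^2(X)$, again because $\sigma$ is atomless.

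Define $V_\Delta\rho=E[\rho(X)\Delta(X,\cdot,\cdot)]$. Residuals are uncorrelated with functions of $C'$, so the term $q$ contributes nothing to

$$
E[\rho(X)u(S',C')]=\iint u\,V_\Delta\rho\;d\sigma\,d\nu.\tag{5}
$$

Let $L^1_0=\{v\in L^1(\sigma\otimes\nu):\int v\,d\sigma=0\}$. Choose smooth functions $v_1,v_2,\dots$ that are dense in $L^1_0$ and have $\sigma$-mean zero at every $c'$. The sets

$$
O_{j,\ell}=\{\Delta:\ \|V_\Delta\rho-v_j\|_1<1/\ell\text{ for some }\rho\in\mathcal N_B\}
$$

are open. We show that they are dense.

Finite sums of products of smooth functions are dense in the smooth functions on a product of compact manifolds. Centering in $x$ and centering in $s'$ are continuous projections that fix $\Delta-\bar\Delta$. So $\Delta$ can be approximated by

$$
\Delta_1=\bar\Delta+\sum_{i=1}^N\psi_i(x)\chi_i(s',c'),\qquad E\psi_i(X)=0,\quad\int\chi_i\,d\sigma=0.
$$

Choose a nonzero $\rho\in\mathcal N_B$ orthogonal to $\psi_1,\dots,\psi_N$. Since $E\rho(X)=0$, we have $V_{\Delta_1}\rho=0$. Choose a smooth centered $\psi$ with $E[\rho(X)\psi(X)]=1$. For small $\varepsilon>0$, the function $\Delta_2=\Delta_1+\varepsilon\psi v_j$ is admissible and satisfies $V_{\Delta_2}(\rho/\varepsilon)=v_j$. This proves density.

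(a) Let $\Delta\in\bigcap_{j,\ell}O_{j,\ell}$. If $u$ is uncorrelated with $\mathcal N_B$, then (5) shows that $u$ annihilates $L_0^1$. Testing against $u-\int u\,d\sigma$ gives $u=\int u\,d\sigma$. So Assumption 2 holds.

(b) Choose smooth functions $\psi(s)$, $e(s')$ and $b(c')$, centered and nonzero under $\sigma$, $\sigma$ and $\nu$ respectively, with $\psi$ supported outside $B$. Add $\varepsilon\psi eb$ to $\Delta$, for small $\varepsilon$. This leaves $V_\Delta$ unchanged on $\mathcal N_B$, so all four assumptions persist. It also leaves $\int(q+\Delta)\,d\nu$ unchanged, and hence the law of $(X,S')$.

An equivalence $h$ between two of these models preserves $\mu$ and is injective almost everywhere. Therefore

$$
\beta_j(h(C))=E[\phi_j(S)|h(C)]=\beta_j(C)\qquad\text{for all }j,
$$

and $h$ is the identity almost everywhere. Distinct values of $\varepsilon$ give distinct transition kernels, so the models are pairwise inequivalent. ∎

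### B.5 Proofs of Propositions 1 and 2

**Proposition 1.** Let $\lambda$ be the Laplace scale. The noise has Fourier multiplier $\prod_i(1+\lambda^2\omega_i^2)^{-1}$. Hence every smooth $u(s,c)$ equals $\pi g$ for

$$
g(s,a_1)=\prod_i\big(1-\lambda^2\partial_{a_{1,i}}^2\big)\,u\big(s,\kappa(s,\cdot)^{-1}(a_1)\big).
$$

Take the $\phi_j$ to be the sines and cosines on $\mathcal S$. The $\beta_j$ are smooth and separate contexts, so Assumptions 4 and 3(ii) hold.

For a smooth nonconstant $\chi(a_2)$, the function $\pi\chi$ is smooth. It thus equals $\pi g$ for some $g(s,a_1)$. The residual $\chi-g$ is nonzero, because $A_2$ has a positive density given $(S,A_1)$.

Finally, the joint density of $(X,C')$ is an integral over $c$. After the substitution $\xi=a_1-\kappa(s,c)$, it is the integral of a smooth positive function against the noise law. So $q$ is smooth and positive. ∎

**Proposition 2.** Both $\mu$ and $\mu'$ have positive Lebesgue densities, which gives Assumption 1. Given $C'$, the variable $C$ is Gaussian with fixed covariance, and its mean is an invertible affine function of $C'$. Assumption 3(i) follows from (F3).

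Let $L^+=(L^\top L)^{-1}L^\top$, and define the following functions of $X$:

$$
Z=L^+(A-\kappa(S))=C+L^+\xi,\qquad N=\Gamma(A-\kappa(S))=\Gamma\xi .
$$

The variable $N$ is independent of $(S,C,Z,\eta,\epsilon)$.

A constant multiple of $e^{i\omega\cdot Z}$ estimates $e^{i\omega\cdot c}$, so all real trigonometric polynomials are estimable. Also, $E[e^{i\zeta\cdot S}|C=c]$ is a nonzero multiple of $e^{i\zeta\cdot Gc}$, where $G=\operatorname{Cov}(S,C)\operatorname{Var}(C)^{-1}$ is injective. Sines and cosines with rational frequencies therefore give Assumptions 4 and 3(ii).

It remains to check Assumption 2. Every function $\psi(S,Z)(\chi(N)-E\chi(N))$ is a residual. If $u$ is uncorrelated with all of these, then $E[u(S',C')|S,Z,N]$ is a function of $(S,Z)$. This conditional expectation equals $H(S,Z,BA)$, where

$$
H(s,z,y)=E\big[W(\Phi(s,y,C'),C')\mid S=s,Z=z\big],\qquad W(x,c)=E\,u(x+\epsilon,c).
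$$

Given $(S,Z)=(s,z)$, the variable $C'$ is Gaussian with fixed nondegenerate covariance. Its mean is affine in $(s,z)$ and invertible in $z$. Since $W$ is bounded and continuous in $x$, the function $H$ is continuous. The rank condition on $B\Gamma$ gives $(S,Z,BA)$ a positive density. Hence $H$ does not depend on $y$.

Fix $s,y,\bar y$ and vary $z$. By (F3),

$$
W(\Phi(s,y,c),c)=W(\Phi(s,\bar y,c),c)\quad\text{for almost every }c.
$$

Using rational $(s,y,\bar y)$ and continuity, one null set serves for all triples. The condition on $\Phi$ makes $W(\cdot,c)$ constant for almost every $c$. By (F3), $u(\cdot,c)$ is then constant almost everywhere. ∎

### B.6 Proof of Theorem 3

Let $\mu_s=(\mu(s,c))_c$ be a row vector, $D_s=\operatorname{diag}\mu_s$, and $\Pi_s$ the $k\times m$ policy matrix. Stack the matrices $Q_s=\Pi_s^\top D_sP$ into an $nm\times k$ matrix $Q$. Then $Q(x,c')=\Pr(X=x,C'=c')$. Put

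$$
F_{s'}(x,c')=Q(x,c')\,T(s'|x,c').
$$

The observed law is the list of matrices $F_s\Pi_s$, $s=1,\dots,n$.

**Part (a).** The matrix $Q$ is positive and has rank $k$. So $T\mapsto F$ is a linear change of coordinates, subject to $\sum_sF_s=Q$. The $nm$ rows of $(F_2,\dots,F_n)$ are free coordinates. Stationarity adds the constraints $\mathbf1^\top F_s=\mu_s$ and leaves $nm-1$ rows free.

Both families contain the positive kernel $T(s'|x,c')=\mu(s'|c')$, at which every $F_s$ has rank $k$. After discarding a proper algebraic subset, we may assume that all $F_s$ have rank $k$.

*Step 1: equations for a competitor.* Each $F_s\Pi_s$ has rank $k$. A competitor therefore has exactly $k$ contexts, and there are invertible matrices $U_s$ with

$$
\tilde F_s=F_sU_s,\qquad\tilde\Pi_s=U_s^{-1}\Pi_s,\qquad U_s\mathbf1=\mathbf1,\qquad\tilde\mu_s=\mu_sU_s.\tag{6}
$$

The last identity follows from $\tilde\mu_s\tilde\Pi_s=\mu_s\Pi_s$. Put $\tilde D_s=\operatorname{diag}(\mu_sU_s)$. The constraint $\sum_s\tilde F_s=\tilde Q$ reads

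$$
\sum_{s\ge2}F_s(U_s-U_1)=\tilde Q-QU_1,\qquad\tilde Q_s=\Pi_s^\top U_s^{-\top}\tilde D_s\tilde P.\tag{7}
$$

Let $K=\bigcap_s\ker(U_s-U_1)$, which contains $\mathbf1$. Write $d=\dim K$ and $r=k-d$. Apply (7) to $v\in K$ and cancel the injective matrix $\Pi_s^\top$. This gives

$$
U_s^\top D_sPU_1v=\tilde D_s\tilde Pv\qquad(v\in K,\ s=1,\dots,n).\tag{8}
$$

These equations do not involve $T$.

*Step 2: the case $r=0$.* Here all $U_s$ equal one matrix $U$. By (8), $\tilde D_s^{-1}U^\top D_s=\tilde P(PU)^{-1}$ does not depend on $s$. Its $(j,c)$ entry is $U(c,j)\mu_s(c)/\tilde\mu_s(j)$.

If a column of $U$ had nonzero entries at $c\ne\bar c$, then $\mu_s(c)/\mu_s(\bar c)$ would not depend on $s$. This contradicts the distinctness of the state laws. Since $U$ is invertible and $U\mathbf1=\mathbf1$, it is a permutation matrix. By (6) and (8), the competitor is a relabeling.

*Step 3: counting candidates with $r\ge1$.* Let $\Theta_r$ be the semialgebraic set of tuples $(U_1,\dots,U_n,\tilde P)$ with $U_s$ invertible, $U_s\mathbf1=\mathbf1$, $\mu_sU_s>0$ and $\dim K=k-r$, satisfying (8). We bound its dimension by making successive choices.

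- The matrix $U_1$ has $k(k-1)$ parameters.
- The subspace $K\ni\mathbf1$ has $(d-1)r$ parameters.
- Equation (8) at $s=1$ determines $\tilde P$ on $K$, leaving at most $kr$ parameters.
- Each $U_s$ with $s\ge2$ then has at most $r(r+1)$ parameters.

To see the last point, note that the conditions $U_s|_K=U_1|_K$ and (8) are now affine in $U_s$. The difference $Y$ of two solutions satisfies $YK=0$ and

$$
\sum_cY(c,j)\,\mu_s(c)\big[(PU_1v)(c)-(\tilde Pv)(j)\big]=0\qquad(v\in K,\ j=1,\dots,k).
$$

For fixed $j$, the bracketed vectors span at least $d-1$ dimensions, since modulo $\mathbf1$ they span the image of $PU_1K$. As $\mu_s>0$, column $j$ of $Y$ lies in a fixed space of dimension at most $k-d+1=r+1$. The rows of $Y$ lie in the $r$-dimensional space $K^\perp$, so some fixed set of $r$ columns determines $Y$. This gives the bound $r(r+1)$.

By (F4) and $n\ge k+2$,

$$
\begin{aligned}
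\dim\Theta_r&\le k(k-1)+(d-1)r+kr+(n-1)r(r+1)\\
&=(n+1)kr+(d-1)\big(k-(n-2)r\big)\ \le\ (n+1)kr.
\end{aligned}
$$

*Step 4: almost no $T$ admits such a candidate.* Fix a point of $\Theta_r$. The matrix obtained by stacking the $U_s-U_1$ has rank $r$. So (7) either has no solution or imposes $r$ independent affine conditions on each free row of $(F_2,\dots,F_n)$. The compatible kernels $T$ therefore have codimension at least

$$
(nm-1)r\ \ge\ (nk+n-1)r\ >\ (n+1)kr\ \ge\ \dim\Theta_r.
$$

By (F4), their union over $\Theta_r$ is null. Discarding these sets for $r=1,\dots,k-1$ leaves only the case of Step 2.

**Part (b).** The number of free parameters is

$$
(nk-1)+nk(m-1)+k(k-1)+nmk(n-1)=n^2mk+k(k-1)-1.
$$

The observed law is a polynomial function of them, with values in a space of dimension $n^2m^2-1\le n^2mk-1$. Its Jacobian attains its maximal rank on an open set of full measure. On that set, the constant rank theorem gives fibers of dimension at least $k(k-1)$. ∎

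### B.7 Proof of Proposition 3

We keep the notation of B.6.

(a) We have

$$
\Pr(S'=1\mid s,\mathrm{do}(a))=\frac1{\mu_s\mathbf1}\sum_{c'}\frac{(\mu_sP)(c')}{Q_s(a,c')}\,F_1((s,a),c').
$$

Since $Q_s$ has rank $k\ge2$, the ratio in this sum is nonconstant in $c'$ for some $a$. Choose a small row vector $w$ with $w\mathbf1=0$ that is not orthogonal to the ratio. Add $w$ to row $(s,a)$ of $F_1$ and subtract it from the same row of $F_2$. This preserves $Q$ and the law of $(X,S')$, but changes the displayed probability.

(b) Choose any $U_s$ near the identity with $U_s\mathbf1=\mathbf1$, and define $\tilde\mu,\tilde\Pi,\tilde F$ by (6). Given $X=x$, draw $(S',\tilde C')$ with probabilities $\tilde F_{s'}(x,c')/\Pr(X=x)$. This is a model with feedback and has the same observed law. Different choices give different policies, and each equivalence class is finite.

(c) Let $U$ be near the identity, with $U\mathbf1=\mathbf1$, and equal to the identity outside the $2\times2$ block of the two contexts. On that block the vectors $\mu_s$ are proportional. Hence

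$$
\tilde P=\operatorname{diag}(\mu_sU)^{-1}U^\top D_sPU
$$

does not depend on $s$. It is positive and stochastic. Taking $U_s=U$ in (6) gives $\tilde Q=QU=\sum_s\tilde F_s$. This defines a model without feedback that has the same observed law, and different $U$ give different policies. ∎
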